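# A DIRECT PARALLEL-IN-TIME SOLVER FOR OPTIMAL CONTROL OF WAVE EQUATIONS: DIAGONALIZING THE LEAP-FROG OPTIMALITY SYSTEM ITSELF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Liu precondition the implicit leap-frog optimality system of a distributed wave control problem by replacing its time matrix with a diagonalizable circulant one. We ask whether the original time matrix is already diagonalizable. The answer depends on the parity of the number $N$ of time steps. Let $\eta=\tau^2/(2\sqrt\gamma)$, where $\tau$ is the uniform step size and $\gamma$ is the regularization parameter. For even $N$ the matrix is diagonalizable for every $\eta>0$, with an eigenvector matrix of condition number at most $14(1+\eta^{-1})(N+1)^2(3+\ln N)$. For odd $N\ge3$ it is defective for exactly $(N-1)/2$ values of $\eta$, the smallest of which is asymptotic to $\pi/(4\ln N)$. Outside these values, the unmodified optimality system is solved exactly by one round of $N$ independent shifted elliptic solves. For large $N$ of either parity and $e^{-\sqrt N}\le\eta\le(\ln N)^{-2}$, the smallest possible eigenvector condition number has the exact order $(N^2/\eta)/\ln^2(N^2/\eta)$. The proofs rest on a change of variables that turns the characteristic equation into a level set of a rational function with only real critical points.

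**Key words.** optimal control, wave equation, parallel-in-time (PinT), direct solver, diagonalization, condition number

**AMS subject classifications.** 65F05, 65F35, 65Y05, 15A18

## 1. Introduction.

Diagonalization in time [12] splits a space-time linear system into independent spatial problems. Its basic obstacle is that time stepping on a uniform grid produces triangular Toeplitz matrices, which are defective. In this paper we show that, for a standard discretization of wave control, the coupling between the state and the adjoint state removes this obstacle, apart from exceptional cases that we determine.

On a bounded domain $\Omega$, we consider the problem

$$\min_{y,u}\ \tfrac12\|y-g\|^2_{L^2(\Omega\times(0,T))}+\tfrac\gamma2\|u\|^2_{L^2(\Omega\times(0,T))}\quad\text{subject to}\quad y_{tt}-\Delta y=f+u,$$

with $\gamma>0$, homogeneous Dirichlet conditions, and given initial data. The optimal control is $u=p/\gamma$, where

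$$\begin{cases}y_{tt}-\Delta y-p/\gamma=f,& y(\cdot,0)=y_0,\quad y_t(\cdot,0)=y_1,\\ p_{tt}-\Delta p+y=g,& p(\cdot,T)=p_t(\cdot,T)=0.\end{cases}\tag{1.1}$$

Li, Liu, and Xiao [8] discretized (1.1) by a second-order implicit leap-frog scheme. The fast solvers that we know for this scheme are iterative. They use a constraint preconditioner [8], a matching Schur complement [10], the block-circulant PinT preconditioner of Wu and Liu [15], or the circulant and Tau preconditioners of Hon, Dong, and Serra-Capizzano [6]. To obtain a matrix that they can diagonalize, Wu and Liu alter all four blocks of the time matrix.

Direct PinT solvers have been obtained by changing the scheme or the problem. For the forward wave equation one can use geometrically varying steps [4]. Liu, Wang, Wu, and Zhou [11] use a boundary value method instead, and prove that its eigenvector matrix has condition number $O(N^2)$. For backward heat conduction, Liu [9] designs the regularization so that it produces an $\omega$-circulant time matrix. In optimal control, the direct solvers of [5, 16] concern time-periodic problems, while initial-value problems are handled by preconditioning; see [16] and the recent paper [3].

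We keep the system of [8, 15] unchanged and ask: *is its time matrix diagonalizable, and at what cost in conditioning?* To our knowledge this question has not been studied. With $N$ time steps and $\eta=\tau^2/(2\sqrt\gamma)$, we prove the following.

1. For even $N$, the time matrix is always diagonalizable. For odd $N\ge3$, there are exactly $(N-1)/2$ exceptional values of $\eta$, all larger than $\pi/(4\ln N)$ (Theorem 3.4).
2. For even $N$ and every $\eta>0$, the eigenvector condition number obeys an explicit bound that is polynomial in $N$ and $1/\eta$ (Theorem 4.2).
3. For large $N$ and $e^{-\sqrt N}\le\eta\le(\ln N)^{-2}$, we find its exact order (Theorem 4.3). For fixed $T$ and $\gamma$ this order is $N^4/\ln^2N$.

The resulting solver needs $N$ shifted elliptic solves in total, for any spatial mesh. The algorithm of [15] uses $2N$ such solves in each GMRES iteration. The price is a transformation in time that is neither unitary nor a Fourier transform.

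Our trigonometric description of the eigenvectors follows the approach of [11], which is the closest earlier analysis. The symmetrization by time reversal is that of Pestana and Wathen [13]. The main new step is a separation of variables in the characteristic equation. It leads to a function of the type studied by Dyachenko [2] in connection with Pólya frequency sequences, and we use his idea of excluding nonreal multiple roots through the sign of a logarithmic derivative.

In section 2 we derive the solver. Section 3 decides diagonalizability, and section 4 estimates the condition number. Section 5 contains an application and two examples, and section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathrm i=\sqrt{-1}$, and $^{\mathsf T}$ denotes the transpose without conjugation.

## 2. A direct PinT solver.

Let $N\ge2$ and $\tau=T/N$. Let $\Delta_h\in\mathbb R^{N_x\times N_x}$ be a symmetric negative semidefinite discrete Laplacian. Denote by $Z$ the $N\times N$ lower shift matrix and by $J$ the matrix that reverses the order of $N$ components. Put

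$$B_2=I+Z^2,\quad B_1=B_2-2Z,\quad \hat I=\mathrm{diag}(\tfrac12,1,\dots,1),\quad \check I=J\hat IJ,\quad G=I_x-\tfrac{\tau^2}2\Delta_h.$$

The rescaled discrete optimality system [15, (2.3)] is

$$\mathcal M\begin{bmatrix}\tilde y_h\\p_h\end{bmatrix}=\begin{bmatrix}\tilde f_h\\g_h\end{bmatrix},\qquad \mathcal M=\begin{bmatrix}B_1&-2\eta\hat I\\2\eta\check I&B_1^{\mathsf T}\end{bmatrix}\otimes I_x-\frac{\tau^2}2\begin{bmatrix}B_2&\\&B_2^{\mathsf T}\end{bmatrix}\otimes\Delta_h,\tag{2.1}$$

where $\tilde y_h=\sqrt\gamma\,y_h$ and the real vectors $\tilde f_h,g_h$ contain the data. With $\mathbf B=\mathrm{diag}(B_2,B_2^{\mathsf T})$ we have

$$\mathcal M=(\mathbf B\otimes I_x)(I\otimes G-\mathbf H\otimes I_x),\qquad \mathbf H=2\mathbf B^{-1}\begin{bmatrix}Z&\eta\hat I\\-\eta\check I&Z^{\mathsf T}\end{bmatrix}.$$

We call $\mathbf H$ the *time matrix*. It depends only on $N$ and $\eta$, and it is nilpotent for $\eta=0$. From now on $\eta>0$.

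Since $JZJ=Z^{\mathsf T}$, the unitary matrix $Q=\frac1{\sqrt2}\left[\begin{smallmatrix}I&I\\-\mathrm iJ&\mathrm iJ\end{smallmatrix}\right]$ gives

$$Q^*\mathbf HQ=\mathrm{diag}(H,\overline H),\qquad H=2B_2^{-1}C,\qquad C=Z-\mathrm i\eta\hat IJ.\tag{2.2}$$

Accordingly, (2.1) is equivalent to the complex system

$$(B_2\otimes G-2C\otimes I_x)x=r,\qquad x=\tilde y_h+\mathrm i(J\otimes I_x)p_h,\quad r=\tilde f_h+\mathrm i(J\otimes I_x)g_h.$$

Both $JB_2$ and $JC=JZ-\mathrm i\eta\check I$ are symmetric. Hence, if $Hv=\lambda v$, then $v^{\mathsf T}JB_2$ is a left eigenvector for $\lambda$.

Suppose that $H$ has distinct eigenvalues $\lambda_1,\dots,\lambda_N$, with eigenvector matrix $V$. Then $D=V^{\mathsf T}JB_2V$ is diagonal and invertible, and $V^{-1}B_2^{-1}=D^{-1}V^{\mathsf T}J$. The solution is therefore given by

$$\begin{aligned}&\text{Step (a)}&&\hat r=(D^{-1}V^{\mathsf T}J\otimes I_x)r,\\&\text{Step (b)}&&(G-\lambda_kI_x)\hat x_k=\hat r_k,\quad k=1,\dots,N,\\&\text{Step (c)}&&x=(V\otimes I_x)\hat x.\end{aligned}\tag{2.3}$$

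The systems in Step (b) are independent. Steps (a) and (c) take $O(N^2N_x)$ operations as dense products. The $N\times N$ eigendecomposition is computed once and does not involve the spatial mesh.

## 3. Eigenvalue analysis of the time matrix.

### 3.1. Step I: The eigenvectors.

LEMMA 3.1. *Every eigenvalue $\lambda$ of $H$ satisfies*

$$|\operatorname{Im}\lambda|>\eta\,|\operatorname{Re}\lambda|.\tag{3.1}$$

*Let $\mu=1/\lambda$, and choose $a,b\in\mathbb C$ with*

$$\cos a=(1-\mathrm i\eta)\mu,\qquad\cos b=(1+\mathrm i\eta)\mu.\tag{3.2}$$

*Then $a$ and $b$ are not real, and the eigenspace is spanned by the vector*

$$v_n=\frac12\left(\frac{\cos a(n-N/2)}{\cos(Na/2)}+\frac{\sin b(n-N/2)}{\sin(Nb/2)}\right),\qquad n=1,\dots,N.\tag{3.3}$$

*Proof.* Since $\operatorname{Im}(v^*JCv)=-\eta v^*\check Iv<0$ for $v\neq0$, we have $\lambda\ne0$. Let $v$ be an eigenvector and set $v_0=0$. The equation $B_2v=2\mu Cv$ reads

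$$v_1=-\mathrm i\eta\mu v_N,\qquad v_{n+1}+v_{n-1}=2\mu(v_n-\mathrm i\eta v_{N-n}),\quad 1\le n\le N-1.$$

Put $v_n^\pm=v_n\pm v_{N-n}$, $s_\pm=(1\mp\mathrm i\eta)\mu$, and $w=v_{N-1}-\mu v_N$. Then

$$v^\pm_{n+1}+v^\pm_{n-1}=2s_\pm v^\pm_n,\qquad v_0^\pm=\pm v_N,\qquad v_1^\pm-s_\pm v_0^\pm=\pm w.\tag{3.4}$$

Multiply the recurrence by $\overline{v_n^\pm}$, sum over $n$, and use $v^\pm_{N-n}=\pm v_n^\pm$. The imaginary part of the result is

$$\Big(|v_N|^2+\sum_{n=1}^{N-1}|v_n^\pm|^2\Big)\operatorname{Im}s_\pm=-\operatorname{Im}(w\overline{v_N}).\tag{3.5}$$

The numbers $s_\pm$ cannot both be real, because their ratio is not real.

Suppose $v_N=0$. Then $w\neq0$, since otherwise (3.4) gives $v=0$. Both sums in (3.5) are then positive, so both $s_\pm$ are real, which is impossible. Hence $v_N\ne0$ for every eigenvector, and the eigenspace is one-dimensional. Normalize $v_N=1$.

Now (3.5) gives

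$$0<\operatorname{Im}s_+\operatorname{Im}s_-=(\operatorname{Im}\mu)^2-\eta^2(\operatorname{Re}\mu)^2,$$

which is (3.1). As $s_\pm$ are not real, neither are $a$ and $b$. The recurrences (3.4) with $v_0^\pm=\pm1$ and $v_N^\pm=1$ then have unique solutions, namely the two quotients in (3.3). ∎

*Remark 3.1.* Since $G\ge I_x$, (3.1) yields $\|(G-\lambda_kI_x)^{-1}\|\le\sqrt{1+\eta^{-2}}$. In our notation the shifts of [15] are $(1\pm\mathrm i\eta)/\cos(2\pi n/N)$. They lie on the boundary of the double sector (3.1), and ours lie in its interior.

### 3.2. Step II: Separating the characteristic equation.

Introduce

$$\sigma=\frac{a+b}2,\qquad\delta=\frac{a-b}2,\qquad X=\tan\sigma,\qquad Y=\tan\delta,\qquad z=X^2.$$

For $\mu\neq0$, the relations (3.2) are equivalent to

$$\mu=\cos\sigma\cos\delta,\qquad XY=\mathrm i\eta.\tag{3.6}$$

Consequently,

$$Y^2=-\frac{\eta^2}z,\quad\lambda^2=(1+z)\Big(1-\frac{\eta^2}z\Big),\quad\sin a=\mu(X+Y),\quad\sin b=\mu(X-Y).\tag{3.7}$$

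Replacing $b$ by $-b$ interchanges $\sigma$ and $\delta$. Replacing $a$ by $a+2\pi$ adds $\pi$ to both.

By de Moivre's formula, $\cos N\sigma/\cos^N\sigma$ is a polynomial of degree $\lfloor N/2\rfloor$ in $z$. Its zeros are $t_j=\tan^2\frac{(2j-1)\pi}{2N}>0$, and so

$$\cos^2N\sigma=c(z):=(1+z)^{-N}\prod_{j=1}^{\lfloor N/2\rfloor}(1-z/t_j)^2.$$

Logarithmic differentiation gives

$$N\sin\sigma\cos\sigma\tan N\sigma=\phi(z):=-\frac{zc'(z)}{c(z)}=\frac{Nz}{1+z}+\sum_j\frac{2z}{t_j-z}.\tag{3.8}$$

We define two real rational functions,

$$R(z)=-\frac{\eta^2}{z^2}\,\frac{c(z)}{c(-\eta^2/z)}=\Big(\frac{Y\cos N\sigma}{X\cos N\delta}\Big)^2,\qquad\Phi(z)=-\frac{zR'(z)}{R(z)}=2+\phi(z)+\phi(-\eta^2/z).$$

Note that $R(-\eta^2/z)=1/R(z)$, $R(\infty)=0$, and $R(0)=\infty$.

LEMMA 3.2. *Let $\sigma,\delta,\mu$ satisfy* (3.6), *with $a=\sigma+\delta$ and $b=\sigma-\delta$ nonreal. Then $\lambda=1/\mu$ is an eigenvalue of $H$ if and only if*

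$$\frac{\cos N\sigma}{\tan\sigma}=\frac{\cos N\delta}{\tan\delta}.\tag{3.9}$$

*In that case $R(z)=1$, and the vector* (3.3) *satisfies*

$$d:=v^{\mathsf T}JB_2v=\frac{\mu Y\cos N\sigma}{\sin a\,\sin b\,(\sin N\sigma-\sin N\delta)}\,\Phi(z).\tag{3.10}$$

*The eigenvalue is simple if and only if $\Phi(z)\neq0$.*

*Proof.* The vector (3.3) satisfies every row of $B_2v=2\mu Cv$ except possibly the first. Evaluating that row gives

$$(B_2-2\mu C)v=\tfrac12F\,e_1,\qquad F=\sin a\tan\frac{Na}2+\sin b\cot\frac{Nb}2.\tag{3.11}$$

We have $2\cos\frac{Na}2\sin\frac{Nb}2=\sin N\sigma-\sin N\delta\ne0$. The product formulas and (3.7) then give

$$F=\frac{2\mathrm i\eta\mu}{\sin N\sigma-\sin N\delta}\Big(\frac{\cos N\delta}Y-\frac{\cos N\sigma}X\Big).$$

Together with Lemma 3.1, this proves the first claim. The two sides of (3.9) cannot vanish, since $\sigma$ and $\delta$ would then both be real, contrary to $XY=\mathrm i\eta$. Thus $R(z)=1$.

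Near the eigenvalue, $a$ and $b$ are analytic in $\mu$. Differentiate (3.11) and multiply by the left null vector $v^{\mathsf T}J$. Since $v_N=1$, we get $-2v^{\mathsf T}JCv=\frac12F'(\mu)$, and hence $d=-\frac12\mu F'(\mu)$.

Let $\mathcal D=X\,\mathrm d/\mathrm dX$ along the curve $XY=\mathrm i\eta$. Then

$$\mathcal D\sigma=\sin\sigma\cos\sigma,\qquad\mathcal D\delta=-\sin\delta\cos\delta,\qquad\mathcal D\mu/\mu=\sin^2\delta-\sin^2\sigma=-\sin a\sin b.$$

At a root of (3.9), formula (3.8) gives

$$\mathcal D\Big(\frac{\cos N\delta}Y-\frac{\cos N\sigma}X\Big)=\frac{\cos N\sigma}X\,\Phi(z).$$

These identities yield (3.10). Finally, an eigenvalue with a one-dimensional eigenspace is simple exactly when the product $d$ of its left and right eigenvectors is nonzero. ∎

The next lemma is an instance of the mechanism of [2].

LEMMA 3.3. *For nonreal $z$ we have $\operatorname{Im}\Phi(z)\operatorname{Im}z>0$. At real $z\ne0$ where $\Phi$ is finite, $\Phi'(z)>0$. In particular, all critical points of $R$ lie in $\mathbb R\cup\{\infty\}$.*

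*Proof.* The maps $z/(1+z)$, $z/(t_j-z)$, and $-\eta^2/z$ are real Möbius transformations with positive determinant. By (3.8), $\Phi-2$ is a positive combination of such transformations, which proves the first two claims. The zeros and poles of $R$ are real or infinite, and every other critical point is a zero of $\Phi$. ∎

### 3.3. Step III: The role of parity.

THEOREM 3.4.

(1) *If $N$ is even, then for every $\eta>0$ the matrix $H$ has distinct eigenvalues, and $\mathbf H$ is diagonalizable.*

(2) *If $N\ge3$ is odd, there are numbers*

$$\frac{\pi}{4\ln N}<\eta_1<\eta_2<\dots<\eta_{(N-1)/2}$$

*at which $H$ and $\mathbf H$ are defective. For all other $\eta>0$, the conclusions of* (1) *hold. Moreover, $\eta_1\ln N\to\pi/4$ as $N\to\infty$.*

*Proof.* By (2.2) and Lemma 3.1, $\mathbf H$ is diagonalizable exactly when all eigenvalues of $H$ are simple. By Lemmas 3.2 and 3.3, a multiple eigenvalue requires a real $z$ with $R(z)=1$ and $\Phi(z)=0$.

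(1) For even $N$, $c$ is the square of a real rational function. Hence

$$R=-R_0^2\quad\text{with a real rational function }R_0,\tag{3.12}$$

and $R(z)=1$ has no real solution.

(2) Interchanging $\sigma$ and $\delta$ if necessary, we may assume $z<0$. Then $R(z)>0$ requires $c(z)<0$, that is, $z<-1$. Write $z=-\coth^2q$ with $q>0$, and define $\vartheta\in(0,\pi/2)$ by $\tan\vartheta=\eta\tanh q$. Since $z=\tan^2(\pi/2+\mathrm iq)$ and $-\eta^2/z=\tan^2\vartheta$, we obtain

$$R(z)=\Big(\frac{\tanh q\,\sinh Nq}{\cot\vartheta\,\cos N\vartheta}\Big)^2,\qquad\phi(z)=N\sinh q\cosh q\coth Nq>0.\tag{3.13}$$

Conversely, each such $z$ with $R(z)=1$ belongs to an eigenvalue. Indeed, since $N$ is odd, (3.9) holds with $\sigma=\pi/2+\mathrm iq$ and either $\delta=\vartheta$ or $\delta=\vartheta+\pi$.

For $\cos N\vartheta\ne0$, let $q(\vartheta)$ be the unique positive solution of

$$\tanh q\,\sinh Nq=\cot\vartheta\,|\cos N\vartheta|,\tag{3.14}$$

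and put $E(\vartheta)=\tan\vartheta/\tanh q(\vartheta)$. The solutions $z<-1$ of $R(z)=1$ correspond to the solutions of $E(\vartheta)=\eta$.

Let $\partial$ denote differentiation with respect to $\ln\tan\vartheta$. Logarithmic differentiation of (3.14) gives

$$(1+\phi(z))\,\partial\ln\tanh q=-1-\phi(\tan^2\vartheta),\qquad\text{so that}\qquad\partial\ln E=\frac{\Phi(z)}{1+\phi(z)},$$

where $\Phi$ is formed with $\eta=E(\vartheta)$. The exceptional values of $\eta$ are therefore exactly the critical values of $E$.

At a critical point, $\partial\eta=0$ and $\partial\ln\tanh q=1$, so $\partial z=-2z>0$. Lemma 3.3 then gives

$$\partial^2\ln E=\frac{-2z\,\Phi'(z)}{1+\phi(z)}>0.$$

Thus every critical point is a strict local minimum.

There is no critical point in $(0,\frac\pi{2N})$, because $\phi(\tan^2\vartheta)>0$ there. The rest of the domain of $E$ consists of the intervals

$$\mathcal I_k=\Big(\frac{(2k-1)\pi}{2N},\frac{(2k+1)\pi}{2N}\Big),\qquad k=1,\dots,\frac{N-1}2.$$

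At both ends of $\mathcal I_k$ we have $q\to0$ and $E\to\infty$. Hence $\mathcal I_k$ contains exactly one critical point, with value $\eta_k=\min_{\mathcal I_k}E$. Adding $\pi/N$ to $\vartheta$ increases $\tan\vartheta$ and decreases $q(\vartheta)$, so $\eta_k<\eta_{k+1}$.

It remains to estimate $\eta_1$. Let $q_0=2N^{-1}\ln N\le2/e$. For $N\ge3$,

$$\tanh q_0\sinh Nq_0\ge0.8q_0\cdot0.49N^2>2N/\pi.$$

On $\mathcal I_1$ the right side of (3.14) is less than $2N/\pi$. Thus $q<q_0$ and $E>\vartheta/q_0>\pi/(4\ln N)$.

For fixed $\epsilon\in(0,1)$ and $\vartheta=(1+\epsilon)\pi/(2N)$, the right side of (3.14) is at least $c_\epsilon N$ with $c_\epsilon>0$. Then $\sinh Nq\ge c_\epsilon N/q_0$, which together with $q<q_0$ gives $Nq/\ln N\to2$. So $E(\vartheta)\ln N\to(1+\epsilon)\pi/4$, and we let $\epsilon\to0$. ∎

## 4. The condition number of the eigenvector matrix.

The roundoff error of a procedure such as (2.3) is governed by the condition number of the eigenvector matrix [4, 15]. Assume that $H$ has distinct eigenvalues, and define

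$$\mathcal K(N,\eta)=\inf\{\mathrm{Cond}_2(\mathbf V):\ \mathbf V^{-1}\mathbf H\mathbf V\text{ is diagonal}\}.$$

The spectral projector of $H$ for an eigenvalue $\lambda$ and its norm are

$$P=\frac{2\mu}d\,v\,(JCv)^{\mathsf T},\qquad\kappa=\|P\|.\tag{4.1}$$

Scale the $k$th column of $V$ to have length $\sqrt{\kappa_k}$, as in [14]. The $k$th row of $V^{-1}$ then has the same length. Taking $\mathbf V=Q\,\mathrm{diag}(V,\overline V)$ and using Frobenius norms, we get

$$\mathcal K(N,\eta)\le\mathrm{Cond}_2(V)\le\sum_{k=1}^N\kappa_k.\tag{4.2}$$

All upper bounds below hold for this choice of $V$.

For each eigenvalue we order $\sigma,\delta$ so that $|X|\ge|Y|$. By (3.6), (3.9), (3.7), and (3.2),

$$\rho:=\Big|\frac XY\Big|=\frac{|X|^2}\eta=\Big|\frac{\cos N\sigma}{\cos N\delta}\Big|\ge1,\qquad|X|=\frac{|\lambda|}2|\sin a+\sin b|\le|\lambda|+1+\eta.\tag{4.3}$$

We also need the size of the eigenvalues. Separating odd and even indices splits $B_2$ into two bidiagonal matrices of ones, of orders $m=\lceil N/2\rceil$ and $m=\lfloor N/2\rfloor$. Their singular values are

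$$2\sin\frac{(2l-1)\pi}{4m+2}\ge\frac{2(2l-1)}{2m+1},\qquad l=1,\dots,m.$$

Since $\|C\|\le1+\eta$, the $j$th largest singular value of $H$ is at most $2(1+\eta)$ times that of $B_2^{-1}$, and hence at most $2(1+\eta)(N+2)/j$.

Order the eigenvalues by decreasing modulus. Weyl's inequalities [7, section 3.3] bound the product and the sum of $|\lambda_1|,\dots,|\lambda_k|$ by the product and the sum of the $k$ largest singular values. Using $k!\ge(k/e)^k$ and $\sum_{l\le N/2}(2l-1)^{-1}\le1+\frac12\ln N$, we obtain

$$|\lambda_k|\le\frac{2e(1+\eta)(N+2)}k,\qquad\text{and, for even }N,\quad\sum_k|\lambda_k|\le(1+\eta)(N+1)(2+\ln N).\tag{4.4}$$

Finally, for $\theta=\alpha+\mathrm i\beta$ with real $\alpha,\beta$, we will use

$$|\cos\theta|^2=\cos^2\alpha+\sinh^2\beta,\qquad\tan\theta=\frac{\sin2\alpha+\mathrm i\sinh2\beta}{\cos2\alpha+\cosh2\beta},\qquad\tanh2\beta=\frac{2\operatorname{Im}\tan\theta}{1+|\tan\theta|^2}.\tag{4.5}$$

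In particular, $\operatorname{Re}\tan^2\theta\le0$ means $|\sin2\alpha|\le|\sinh2\beta|$. Since $X^2Y^2=-\eta^2$, this holds for at least one of $\theta=\sigma$ and $\theta=\delta$.

### 4.1. An explicit bound for even $N$.

LEMMA 4.1. *For either parity of $N$, every simple eigenvalue satisfies*

$$\kappa\le2\sqrt{1+\eta^2}\,\frac{|\mu|\,\|v\|^2}{|d|}\le\frac{8(N+1)\sqrt{1+\eta^2}}\eta\,\frac{|\mu|^2|X|^3}{|\Phi(z)|}\sqrt{2+|\cos N\sigma|^{-2}}.\tag{4.6}$$

*Proof.* The sequences $v^+$ and $v^-$ are orthogonal on $\{0,\dots,N\}$, so $4\|v\|^2=\|v^+\|^2+\|v^-\|^2$. For $1\le n\le N-1$,

$$(Cv)_{n+1}=\tfrac12\big((1-\mathrm i\eta)v_n^++(1+\mathrm i\eta)v_n^-\big),$$

and $(Cv)_1$ is half of this expression at $n=0$. Hence $\|Cv\|\le\sqrt{1+\eta^2}\,\|v\|$, which gives the first inequality.

Put $A=Na/2$, $B=Nb/2$, and

$$M_a^2=|\cos A|^2+|\sin A|^2=\cosh(N\operatorname{Im}a),\qquad M_b^2=|\cos B|^2+|\sin B|^2=\cosh(N\operatorname{Im}b).$$

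By (3.3),

$$\|v\|^2\le\frac{N+1}4\Big(\frac{M_a^2}{|\cos A|^2}+\frac{M_b^2}{|\sin B|^2}\Big).$$

By (3.7), both $|\sin a|$ and $|\sin b|$ are at most $S=2|\mu X|$. The equation $F=0$ gives $|\sin a\sin A\sin B|=|\sin b\cos A\cos B|$. Therefore

$$M_a^2|\sin a\sin B|^2=|\cos A|^2\big(|\sin a\sin B|^2+|\sin b\cos B|^2\big)\le S^2M_b^2|\cos A|^2,$$

and in the same way $M_b|\sin b\cos A|\le SM_a|\sin B|$. Since $\sin N\sigma-\sin N\delta=2\cos A\sin B$, it follows that

$$\|v\|^2\,|\sin a\sin b|\,|\sin N\sigma-\sin N\delta|\le(N+1)S^2M_aM_b.$$

Moreover, by (4.5) and (4.3),

$$M_a^2M_b^2=1+\sinh^2(N\operatorname{Im}\sigma)+\sinh^2(N\operatorname{Im}\delta)\le1+2|\cos N\sigma|^2.$$

The second inequality now follows from (3.10) and $1/|Y|=|X|/\eta$. ∎

THEOREM 4.2. *For every even $N\ge2$ and every $\eta>0$,*

$$\mathcal K(N,\eta)\le14\,(1+\eta^{-1})(N+1)^2(3+\ln N).$$

*Proof.* Fix an eigenvalue. Let $\theta=\alpha+\mathrm i\beta$ be one of $\sigma,\delta$ with $\operatorname{Re}\tan^2\theta\le0$. As $N/2$ is an integer,

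$$|\sin N\alpha|\le\tfrac N2|\sin2\alpha|\le\tfrac N2|\sinh2\beta|\le|\sinh N\beta|.$$

Thus $|\cos N\theta|\ge1$, and (4.3) gives $|\cos N\sigma|\ge1$.

Next we bound $\Phi(z)$ from below. By (3.12), $R_0(z)=\pm\mathrm i$, so $z$ is not real. By Lemma 3.3, all critical values of $R_0$ are real or infinite. The branch $\psi$ of $R_0^{-1}$ that takes $R_0(z)$ to $z$ therefore extends to the whole upper or lower half-plane. It omits $\mathbb R\cup\{\infty\}$ because $R_0$ is real, so it maps into the half-plane containing $z$.

The Schwarz–Pick lemma [1] says that such a map satisfies $|\psi'(\zeta)|\le|\operatorname{Im}\psi(\zeta)|/|\operatorname{Im}\zeta|$. Hence

$$|\Phi(z)|=2|z|\,|R_0'(z)|\ge\frac{2|z|}{|\operatorname{Im}z|}\ge2.\tag{4.7}$$

By (3.7), $\operatorname{Im}(\lambda^2)=(1+\eta^2/|z|^2)\operatorname{Im}z$. With (3.1) this gives

$$|\mu|^2|\operatorname{Im}z|\le\frac{|\operatorname{Im}(\lambda^2)|}{|\lambda|^2}\le\frac{2|\operatorname{Re}\lambda|}{|\lambda|}\le\frac2{\sqrt{1+\eta^2}}.$$

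Substituting these estimates into (4.6) yields $\kappa\le8\sqrt3\,(N+1)|X|/\eta$. By (4.3) and (4.4), $\sum_k|X_k|\le(1+\eta)(N+1)(3+\ln N)$. The claim follows from (4.2), since $8\sqrt3<14$. ∎

### 4.2. The exact order of growth.

THEOREM 4.3. *There are absolute constants $c_1,c_2,N_0>0$ with the following property. Let $N\ge N_0$ be even or odd, let $e^{-\sqrt N}\le\eta\le(\ln N)^{-2}$, and put $L=\ln(N^2/\eta)$. Then $H$ has distinct eigenvalues, and*

$$c_1\frac{N^2}{\eta L^2}\le\mathcal K(N,\eta)\le c_2\frac{N^2}{\eta L^2}.$$

*Proof.* The symbols $O$, $o$, $\sim$, and $\asymp$ refer to $N\to\infty$, uniformly in $\eta$ and in the eigenvalue. The assumptions imply $L\to\infty$, $L/N\to0$, and $\eta L^2\le9$. For large $N$ we have $\eta<\pi/(4\ln N)$, so the eigenvalues are distinct by Theorem 3.4.

*Step 1: every eigenvalue satisfies $|\Phi(z)|\ge1/8$.* For even $N$ this follows from (4.7). Let $N$ be odd.

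A finite positive critical value of $R$ is attained at a real zero $z_*$ of $\Phi$ with $z_*<-1$ or $-\eta^2/z_*<-1$. In the first case, use the notation of (3.13) at $z_*$. Since $\Phi(z_*)=0$ and $\phi(z_*)>0$, we need $\vartheta>\pi/(2N)$. Hence $q>\tanh q>\pi/(2N\eta)$, and

$$\sqrt{R(z_*)}\ge\frac{\pi^2}{4N^2\eta}\sinh\frac\pi{2\eta}\longrightarrow\infty,$$

because $1/\eta\ge\ln^2N$. The second case gives the reciprocal critical values, which tend to zero. So for large $N$ the disc $|\zeta-1|<\frac12$ contains no critical value of $R$.

The branch $\psi$ of $R^{-1}$ with $\psi(1)=z$ is then univalent on this disc and omits $0$ and $\infty$. By Koebe's one-quarter theorem [1], its image contains the disc of radius $|\psi'(1)|/8$ about $z$. Thus $|z|\ge|\psi'(1)|/8$, that is, $|\Phi(z)|=|zR'(z)|\ge1/8$.

*Step 2: eigenvalues with $|X|\le L^{-2/3}$.* We first note that

$$\tan\theta=o(1)\ \text{ and }\ \operatorname{Re}\tan^2\theta\le0\quad\Longrightarrow\quad|\cos N\theta|\ge\tfrac12.\tag{4.8}$$

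Indeed, modulo $\pi$ the number $\theta=\alpha+\mathrm i\beta$ is small, so (4.5) gives $|\alpha|\le2|\beta|$. Then $|\cos N\theta|^2\ge\cos^2N\alpha+N^2\alpha^2/4\ge1/4$.

For the eigenvalues of this step, both $X$ and $Y$ are small. Hence $|\mu|\sim1$, and $|\cos N\sigma|\ge\frac12$ by (4.8) and (4.3). Lemma 4.1 and Step 1 give $\kappa=O(N/(\eta L^2))$. These eigenvalues contribute $O(N^2/(\eta L^2))$ to (4.2).

*Step 3: eigenvalues with $|X|>L^{-2/3}$.* Here $\rho\ge L^{2/3}/9\to\infty$. Since $|Y|\le\sqrt\eta$, we may take $\delta=\arctan Y\sim Y$. Put

$$\beta=|\operatorname{Im}\sigma|,\qquad\nu=\min\{|X|,|X|^{-1}\}=|Y|\min\{\rho,\eta^{-1}\}.$$

We claim that $|\cos N\delta|\ge\frac12$. If $\operatorname{Re}Y^2\le0$, this is (4.8). If $N|\delta|\le1$, then $|\cos N\delta|\ge\cos1$. In the remaining case, $\operatorname{Re}X^2<0$ and $|Y|\ge1/(2N)$, so $\rho=\eta/|Y|^2\le N^2$. The last identity in (4.5) gives $\beta\ge\nu/3$. Hence, for large $N$,

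$$N\beta\ge\tfrac16\min\{\rho,\ln^2N\}\ge\ln(4\rho).$$

Then $|\cos N\sigma|\ge\sinh N\beta\ge\rho$, and (4.3) proves the claim.

It follows that $|\cos N\sigma|\ge\rho/2$, $|\tan N\sigma|\sim1$, and $\tan N\delta=O(1)$. Also $|\cos N\theta|\asymp e^{N|\operatorname{Im}\theta|}$ for both $\theta=\sigma$ and $\theta=\delta$. By (4.3),

$$N(\beta-|\operatorname{Im}\delta|)=\ln\rho+O(1).\tag{4.9}$$

We have $|\sin\sigma\cos\sigma|\ge\max\{\beta,\nu/2\}$, where $N\beta\to\infty$ and $\nu/|Y|\to\infty$. By (3.8), $\phi(z)$ therefore dominates $2+\phi(Y^2)=O(1+N|Y|)$, and

$$|\Phi(z)|\sim N|\sin\sigma\cos\sigma|\sim N|X||\mu|^2.$$

Furthermore, $|\sin a\sin b|\sim|\mu X|^2$ and $|\sin N\sigma-\sin N\delta|\sim|\cos N\sigma|$. Formula (3.10) becomes

$$|d|\sim N|\mu|/\rho.\tag{4.10}$$

By (4.9), each of $\beta$, $|\operatorname{Im}a|$, $|\operatorname{Im}b|$ is at least $(\ln\rho)/(2N)$. In particular,

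$$|X|\le\coth\beta\le1+2N/\ln\rho.$$

If $|X|\ge N/L$, then $\ln\rho\ge L-2\ln L\ge L/2$. So in all cases $|X|\le5N/L$, and therefore $\ln\rho\le L\le N$.

By (3.3), $|v_n|=O(\rho^{-\min\{n,N-n\}/(2N)})$, so $\|v\|^2=O(N/\ln\rho)$. The first inequality in (4.6) and (4.10) give

$$\kappa=O(\rho/\ln\rho).$$

By (4.3), (4.4), and $|X|\le5N/L$, there is an absolute constant $c_3\ge1$ such that

$$\rho_k\le\bar\rho_k:=\frac{c_3N^2}{\eta\max\{k,L\}^2}.$$

For $k\le L^2$ we have $\ln\bar\rho_k\ge L/2$. Since $\rho/\ln\rho$ increases for $\rho\ge e$, the eigenvalues of this step contribute at most a constant times

$$\frac1L\sum_{k\le L^2}\bar\rho_k+\sum_{k>L^2}\bar\rho_k=O\Big(\frac{N^2}{\eta L^2}\Big)$$

to (4.2). This proves the upper bound.

*Step 4: a group of large eigenvalues.* For $\xi$ in the disc $|\xi-\mathrm iL|\le L/2$, put

$$\sigma=\frac\pi2+\frac\xi N,\qquad X=\tan\sigma\sim-\frac N\xi,\qquad Y=\frac{\mathrm i\eta}X,\qquad\delta=\arctan Y.$$

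Then $N\delta=O(\eta L)=o(1)$, so $\sigma\pm\delta$ are not real. Since $\cos N\sigma\sim\frac12(-\mathrm i)^Ne^{-\mathrm i\xi}$, we can write

$$\frac{X\cos N\delta}{Y\cos N\sigma}=e^{L+\mathrm i\xi}\,\Theta(\xi),\qquad\Theta(\xi)\sim2\,\mathrm i^{N-1}\xi^{-2}.$$

The function $\Theta$ has an analytic logarithm of size $O(\ln L)$ on the disc. By Rouché's theorem, for every integer $j$ with $|j|\le L/(8\pi)$ the equation

$$\xi-\mathrm iL-\mathrm i\log\Theta(\xi)=2\pi j$$

has a root in the disc. Each root solves (3.9) and so gives an eigenvalue.

These eigenvalues are distinct. Indeed, $\xi\mapsto z=\cot^2(\xi/N)$ is injective on the disc, and $z\mapsto\lambda^2$ is injective on $|z|>\eta$ by (3.7). We have thus found $\asymp L$ eigenvalues with $\rho\asymp N^2/(\eta L^2)$, and (4.10) applies to all of them.

*Step 5: the lower bound.* For these eigenvalues and $0\le n\le N$, formula (3.3) and $N\delta=o(1)$ give

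$$\begin{aligned}v_{N-n}&=\frac12\Big(\frac{e^{\mathrm ian}+e^{\mathrm ia(N-n)}}{1+e^{\mathrm iaN}}+\frac{e^{\mathrm ibn}-e^{\mathrm ib(N-n)}}{1-e^{\mathrm ibN}}\Big)\\&=e^{\mathrm i\sigma n}+o\big(|e^{\mathrm i\sigma n}|+|e^{\mathrm i\sigma(N-n)}|\big).\end{aligned}$$

Let $\omega=(e^{\mathrm i\sigma n})_{n=0}^{N-1}$. Since $\eta\to0$, we obtain, with errors measured in norm,

$$Jv=\omega+o(\sqrt{N/L}),\qquad JCv=e^{\mathrm i\sigma}\omega+o(\sqrt{N/L}).$$

Take the test vector $\hat\omega=((-\mathrm i)^ne^{-Ln/N})_{n=0}^{N-1}$, which does not depend on the eigenvalue. Summing geometric series gives $\|\hat\omega\|^2\asymp N/L$ and $|\hat\omega^{\mathsf T}\omega|\sim N/|L-\mathrm i\xi|\asymp N/L$. By (4.1) and (4.10),

$$|\hat\omega^{\mathsf T}JP\hat\omega|=\frac{2|\mu|}{|d|}\,|\hat\omega^{\mathsf T}Jv|\,|\hat\omega^{\mathsf T}JCv|\asymp\frac\rho L\,\|\hat\omega\|^2.$$

Choose a polynomial $\chi$ such that, at each eigenvalue of Step 4, $|\chi(\lambda)|=1$ and $\chi(\lambda)\,\hat\omega^{\mathsf T}JP\hat\omega>0$. Let $\chi$ vanish at all other eigenvalues of $\mathbf H$. For every eigenvector matrix $\mathbf V$ of $\mathbf H$,

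$$\mathrm{Cond}_2(\mathbf V)\ge\|\chi(\mathbf H)\|\ge\|\chi(H)\|\ge\frac{|\hat\omega^{\mathsf T}J\chi(H)\hat\omega|}{\|\hat\omega\|^2}\asymp\frac{N^2}{\eta L^2}.\qquad∎$$

For fixed $T$ and $\gamma$ we have $\eta=T^2/(2\sqrt\gamma N^2)$, so Theorem 4.3 applies to all large $N$. It gives

$$\mathcal K\asymp\frac{\sqrt\gamma}{T^2}\,\frac{N^4}{\ln^2N}.$$

Within the range of the theorem, the order of $\mathcal K$ decreases with $\gamma$. The diagonalization is thus better conditioned for the small regularization parameters emphasized in [15].

## 5. An application and two examples.

For box constraints on the control, Wu and Liu use a quasi-Newton iteration with a fixed approximate Jacobian $\mathcal J$ [15, (4.8b)], which they invert by an inner GMRES loop. The matrix $\tau^2\mathcal J$ is $\mathcal M$ with $\eta=\tau^2/2$. By Theorem 3.4, the inner loop can be replaced by a single application of (2.3) whenever $N$ is even or $\tau^2\le\pi/(2\ln N)$. One eigendecomposition serves all outer iterations and all $\gamma$. We make no claim about the convergence of the outer iteration.

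The two smallest cases show the effect of parity in closed form.

*Example 1.* For $N=2$,

$$H=\begin{bmatrix}0&-\mathrm i\eta\\2-2\mathrm i\eta&0\end{bmatrix},\qquad\lambda^2=-2\eta(\eta+\mathrm i).$$

The two eigenvalues are distinct for every $\eta>0$.

*Example 2.* For $N=3$,

$$\det(\lambda B_2-2C)=\lambda^3+\mathrm i\eta\lambda^2+4\eta^2\lambda+4\mathrm i\eta(1+\eta^2).$$

With $\lambda=\mathrm i\eta s$, the characteristic equation becomes $(s+1)(s^2-4)=4/\eta^2$. The cubic on the left has one positive critical value, $(26\sqrt{13}-70)/27$. Hence $H$ is defective exactly at

$$\eta_1=\sqrt{\frac{35+13\sqrt{13}}{18}}\approx2.13,$$

in agreement with the count in Theorem 3.4.

## 6. Conclusions.

The implicit leap-frog optimality system for distributed wave control can be decoupled in time without a circulant approximation. An even number of steps guarantees this for every regularization parameter, while an odd number $N$ leaves exactly $(N-1)/2$ exceptions. For even $N$ the eigenvector condition number has an explicit polynomial bound in $N$ and $1/\eta$, and in the range of Theorem 4.3 its order is known for both parities.

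The lower bound also marks a limit of the method. For fixed $T$ and $\gamma$, no choice of eigenvectors avoids growth of order $N^4/\ln^2N$, so the unitary diagonalization of [15] keeps an advantage in roundoff on very fine time grids. Our results are analytical, and floating-point experiments and parallel timings remain to be done. The separation (3.6) uses the particular form of the leap-frog scheme, and it would be interesting to know which other schemes admit one.
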